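# The Deepest Disjunctive Cuts for Unary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outer approximation algorithms for unary programs remove a neighborhood of an infeasible matrix $U$ and split what remains into $k$ polyhedral branches. We ask how deep such a cut can be, in the Frobenius norm, if it has to be valid for all unary $n\times n$ matrices. For $k\le 3$ the optimal depth is found in closed form. For every $k\ge3$ it is determined, up to absolute constants, in terms of the eigenvalues of $U$. As $n$ and $k$ tend to infinity, the worst-case ratio of the optimal depth to the distance of $U$ from the unary matrices is asymptotic to $2\ln k/\sqrt{n+4\ln^2k}$. The optimal cut with three branches yields a convergent algorithm. For programs in $d\ge3$ variables, written in orthonormal form, it is deeper than the cuts of Horst and Raber, which need $2d$ or $d+1$ branches.

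**Key words:** Unary programs, Disjunctive cuts, Outer-product-free sets, Rank-one rounding, Outer approximation

## 1. Introduction

Let $\mathcal S_n$, $n\ge2$, be the space of real symmetric $n\times n$ matrices with inner product $A\cdot B=\operatorname{tr}(AB)$ and norm $\|\cdot\|_F$, and let

$$\mathcal U_n:=\{xx^T:x\in\mathbb R^n\}$$

be the set of *unary* matrices. A *unary program* has the form

$$\min\{h^Tz: z\in P,\ U(z)\in\mathcal U_n\},\qquad U(z)=U^0+\sum_{i=1}^dz_iU^i, \tag{1.1}$$

where $P\subset\mathbb R^d$ is a nonempty polytope and $U^i\in\mathcal S_n$. As in Horst and Raber (1998), we assume that $U^1,\dots,U^d$ are orthonormal, so that $\|U(z)-U(\bar z)\|_F=\|z-\bar z\|_2$.

Eigenvalues will be indexed in *decreasing* order, $\lambda_1\ge\dots\ge\lambda_n$, and $U=U_+-U_-$ denotes the decomposition of $U\in\mathcal S_n$ into its positive and negative parts. The distance of $U$ from $\mathcal U_n$ is

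$$\Delta(U)=\Big(\|U_-\|_F^2+\sum_{j\ge2}\lambda_j(U_+)^2\Big)^{1/2}.$$

Problem (1.1) goes back to Ramana (1993). Horst and Raber (1998) solve it by inscribing a polytope in the ball of radius $\varepsilon(U):=\max\{\lambda_2(U),-\lambda_n(U)\}$ around an infeasible point and opening one branch for each facet. A cube gives $2d$ branches at distance $\varepsilon/\sqrt d$ from the point, and a regular simplex gives $d+1$ branches at distance $\varepsilon/d$. These two constructions suggest the question of how much depth a given number of branches can buy.

We call a list of $k$ closed halfspaces of $\mathcal S_n$, not necessarily distinct, a *$k$-branch cut* if their union contains $\mathcal U_n$. Its *depth* at $U$ is the distance of $U$ from this union. Let

$$\delta_k(U):=\text{the supremum of the depths at }U\text{ of all }k\text{-branch cuts}.$$

A cut of depth $\delta$ at $U(\bar z)$ splits (1.1) into $k$ subproblems whose polytopes have distance at least $\delta$ from $\bar z$. Our results on $\delta_k$ are as follows.

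1. For $k\le3$, we compute $\delta_k(U)$ exactly (Proposition 3.1). Two branches never cut off a positive semidefinite matrix, whereas three branches always reach depth $\sqrt{2/5}\,\varepsilon(U)$.
2. For $k\ge3$ and $U\succeq0$, the depth $\delta_k(U)$ equals $(\lambda_2^2+\dots+\lambda_r^2)^{1/2}$ up to absolute constants, with an explicit index $r$ (Proposition 4.1). For the identity, $r$ is of order $\min\{n,\ln^2k\}$. If $\lambda_1\ge k\lambda_2$, one can take $r=\min\{n,k\}$. Arbitrary symmetric matrices reduce exactly to the semidefinite case.
3. The infimum of $\delta_k(U)/\Delta(U)$ over $U\notin\mathcal U_n$ is asymptotic to $2\ln k/\sqrt{n+4\ln^2k}$ as $\min\{n,k\}\to\infty$ (Proposition 5.1). Hence, to guarantee a fixed fraction $\theta\in(0,1)$ of the distance $\Delta(U)$, the necessary and sufficient number of branches is
$$\exp\Big(\Big(\frac{\theta}{2\sqrt{1-\theta^2}}+o(1)\Big)\sqrt n\Big).$$

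For example, let $d=n(n+1)/2$ and $U=I_n$. The inscribed cube has depth about $\sqrt2/n$. Three branches give $\sqrt{2/5}$, and the optimal depth with as many branches as the cube is $(4+o(1))\ln n$.

The closest earlier work is that of Bienstock et al. (2020) on outer-product-free sets, i.e., convex sets with no unary matrix in their interior. Their examples include the ball of radius $\Delta(U)$ around $U$ and the cone on which a given $2\times2$ principal submatrix is semidefinite. In this language, $\delta_k(U)$ is the supremum of the radii of balls around $U$ inside outer-product-free polyhedra with at most $k$ facets. We know of no previous study of this quantity. The eigenvector disjunctions of Saxena et al. (2010) and Bertsimas et al. (2023) use bounds on the variables, and so lie outside our definition.

By Lemma 2.1 below, $\delta_k(U)$ is also the optimal additive error in rounding $U$ to a unary matrix under $k$ linear inequalities. Conditions for rounding without error are given by Dines (1941), Polyak (1998), Barvinok and Rudelson (2022), and Tuan and Huy (2026). Multiplicative errors for semidefinite constraint matrices are bounded by So et al. (2008). The scale $\exp(\sqrt n)$ occurs, up to logarithmic factors in the exponent, in the algorithm of Barak et al. (2017) for finding a rank-one matrix near a subspace. The random directions in our Lemma 5.2 are of the kind used there.

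Section 2 collects elementary properties of $\delta_k$ and two Gaussian inequalities. Sections 3, 4 and 5 prove the three results above. Section 6 gives the algorithm with three branches, and Section 7 concludes.

## 2. Preliminaries

The *value* of a family $A_1,\dots,A_k\in\mathcal S_n$ at $U$ is the number

$$\inf_{x\in\mathbb R^n}\ \max_{1\le i\le k}A_i\cdot(xx^T-U).$$

We call the family *admissible* if $\|A_i\|_F\le1$ for all $i$. These definitions, and that of $\delta_k$, will also be used for $n=1$.

LEMMA 2.1. *The number $\delta_k(U)$ is the supremum of the values at $U$ of all admissible families of $k$ matrices.*

*Proof.* Both numbers are nonnegative. Suppose that the halfspaces $A_i\cdot X\ge\beta_i$ with $\|A_i\|_F=1$ form a cut of depth $\delta>0$. Then $\beta_i\ge A_i\cdot U+\delta$, so the value is at least $\delta$. Conversely, if an admissible family has value $\delta>0$, then the halfspaces $A_i\cdot(X-U)\ge\delta$ with $A_i\ne0$ form a cut of depth at least $\delta$. □

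LEMMA 2.2.

(i) *$\delta_k(U)$ is nondecreasing in $k$, positively homogeneous in $U$, and depends only on the eigenvalues of $U$. Moreover, $\delta_k(U)\le\Delta(U)$ and $|\delta_k(U)-\delta_k(V)|\le\|U-V\|_F$.*

(ii) *$\delta_k(CUC^T)\le\delta_k(U)$ for every rectangular matrix $C$ of spectral norm at most $1$. In particular, zero eigenvalues do not affect $\delta_k$, and $\delta_k$ does not increase when eigenvalues are deleted or moved towards zero.*

(iii) *For block diagonal matrices, $\delta_{kl}(U\oplus V)^2\ge\delta_k(U)^2+\delta_l(V)^2$.*

(iv) *$\delta_k(U)^2=\|U_-\|_F^2+\delta_k(U_+)^2$.*

*Proof.* Assertion (i) follows from the definition. For (ii), replace $A_i$ by $C^TA_iC$, and use $\|C^TA_iC\|_F\le\|A_i\|_F$ together with

$$(C^TA_iC)\cdot(xx^T-U)=A_i\cdot\big((Cx)(Cx)^T-CUC^T\big).$$

For (iii), let the admissible families $(A_i)$ and $(B_j)$ have values $\alpha,\beta\ge0$, not both zero, at $U$ and $V$. Then the matrices $(\alpha A_i\oplus\beta B_j)/\sqrt{\alpha^2+\beta^2}$ are admissible and have value $\sqrt{\alpha^2+\beta^2}$ at $U\oplus V$.

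For (iv), we may assume that $U=V\oplus(-W)$ with $V,W\succeq0$ and $W\ne0$. The single matrix $W/\|W\|_F$ has value $\|W\|_F$ at $-W$, so (iii) gives the inequality "$\ge$". Conversely, let $(A_i)$ be admissible with diagonal blocks $A_i',A_i''$, and let $\delta>\delta_k(V)$. By Lemma 2.1 there is a $y$ with $A_i'\cdot(yy^T-V)\le\delta\|A_i'\|_F$ for all $i$. For $x=(y,0)$ we obtain

$$A_i\cdot(xx^T-U)\le\delta\|A_i'\|_F+\|W\|_F\|A_i''\|_F\le(\delta^2+\|W\|_F^2)^{1/2}.\qquad\square$$

By (iv), it suffices to study $U\succeq0$. For such $U$ put $\lambda_j:=0$ for $j>n$, and

$$\sigma_r:=(\lambda_2^2+\dots+\lambda_r^2)^{1/2},\qquad r\ge2.$$

Then $\Delta(U)=\sigma_n$. Since the eigenvalues decrease,

$$r\lambda_r^2\le2\sigma_r^2,\qquad \frac{\sigma_j^2}{j-1}\ge\frac{\sigma_r^2}{r-1}\quad(2\le j\le r). \tag{2.1}$$

Below, $g$ denotes a standard Gaussian vector, and $\lambda^+(B):=\max\{\lambda_1(B),0\}$. The next bound is that of Laurent and Massart (2000), whose proof also covers indefinite matrices.

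LEMMA 2.3. *For symmetric $B$ and $u>0$,*

$$\Pr\big\{g^TBg-\operatorname{tr}B>2\|B\|_F\sqrt u+2\lambda^+(B)u\big\}\le e^{-u}.$$

*Proof.* Let $B\neq0$. For $y<1/2$ one has $-y-\frac12\ln(1-2y)\le y^2/(1-2\max\{y,0\})$. Diagonalizing $B$, we get

$$\ln\mathbb E\,e^{s(g^TBg-\operatorname{tr}B)}\le\frac{s^2\|B\|_F^2}{1-2s\lambda^+(B)}\qquad\text{if } s\ge0,\ 2s\lambda^+(B)<1.$$

Apply Markov's inequality with $s=\sqrt u/(\|B\|_F+2\lambda^+(B)\sqrt u)$. □

LEMMA 2.4 (Khatri–Šidák). *If $K=-K$ is closed and convex and $S=\{w:|a^Tw|\le t\}$, then $\Pr\{g\in K\cap S\}\ge\Pr\{g\in K\}\Pr\{g\in S\}$.*

*Proof.* See Khatri (1967) and Šidák (1967). □

## 3. Optimal cuts with at most three branches

We use two convexity theorems. The image of $\mathbb R^m$ under two quadratic forms is a convex cone (Dines, 1941). The same holds for three forms if $m\ge3$ and some linear combination of them is definite (Polyak, 1998: Theorem 2.1).

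Every $V\succeq0$ is a sum of unary matrices. So whenever the image under the forms $x^TA_ix$ is a convex cone, there is an $x$ with $x^TA_ix=A_i\cdot V$ for all $i$.

LEMMA 3.1. *If $U\succeq0$, then $\delta_1(U)=\delta_2(U)=0$ and $\delta_3(U)=\delta_3(\operatorname{diag}(\lambda_1,\lambda_2))$.*

*Proof.* The first assertion follows from Dines' theorem and Lemma 2.1. In the second, "$\ge$" follows from Lemma 2.2 (ii).

Let $A_1,A_2,A_3$ be admissible, and choose $V$ of least trace in the nonempty compact set

$$\{V:0\preceq V\preceq U,\ A_i\cdot V\le A_i\cdot U,\ i=1,2,3\}.$$

The value of the family at $U$ is at most its value at $V$. If $\operatorname{rank}V\le2$, the latter is at most $\delta_3(V)\le\delta_3(\operatorname{diag}(\lambda_1,\lambda_2))$, because $\lambda_j(V)\le\lambda_j(U)$.

Now suppose that the range $R$ of $V$ has dimension at least $3$. Let $W\succeq0$ have trace $1$ and range in $R$. Then $\min_iA_i\cdot W<0$, since otherwise $V-tW$ with small $t>0$ would contradict the choice of $V$. By the minimax theorem, some convex combination of the $A_i$ is negative definite on $R$. Polyak's theorem, applied on $R$, gives an $x$ with $x^TA_ix=A_i\cdot V$ for all $i$. Hence the value at $V$ is at most $0$. □

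The remaining problem in $\mathcal S_2$ leads to the classical Poncelet condition for a triangle between concentric conics. We include a proof.

LEMMA 3.2. *Let $E=\{(p\xi,q\eta):\xi^2+\eta^2\le1\}$, where $p,q>0$. If a triangle in the unit disc contains $E$, then $p+q\le1$. If $p+q=1$, then the triangle with vertices $(1,0)$ and $(-p,\pm\sqrt{1-p^2})$ contains $E$, and all its sides touch $E$.*

*Proof.* Let the triangle have vertices $v_i$ and barycentric coordinates $y\mapsto\alpha_i+w_i^Ty$. Then $\sum\alpha_i=1$ and $\sum v_iw_i^T=I$. With $D=\operatorname{diag}(p,q)$, containment of $E$ means $\|Dw_i\|_2\le\alpha_i$. Therefore

$$p+q=\operatorname{tr}D=\sum w_i^TDv_i\le\sum\|Dw_i\|_2\le1.$$

Let $p+q=1$ and $c=\sqrt{1-p^2}$. The stated triangle is given by $-\xi\le p$ and $c\xi\pm(1+p)\eta\le c$. The maxima of the left-hand sides over $E$ are $p$ and $(p^2c^2+q^2(1+p)^2)^{1/2}=c$. □

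For $a\ge b\ge0$ define

$$\varphi(a,b):=\Big(\tfrac25\big(s-\sqrt{s^2-5a^2b^2}\,\big)\Big)^{1/2},\qquad s=a^2+ab+b^2.$$

PROPOSITION 3.1. *Let $U\in\mathcal S_n$, and let $a\ge b$ be the two largest eigenvalues of $U_+$. Then*

$$\delta_1(U)=\delta_2(U)=\|U_-\|_F,\qquad\delta_3(U)=\big(\|U_-\|_F^2+\varphi(a,b)^2\big)^{1/2}.$$

*In particular, $\delta_3(U)\ge\sqrt{2/5}\,\varepsilon(U)$, with equality for $U=I_n$.*

*Proof.* By Lemmas 2.2 (iv) and 3.1, the formulas follow once we show $\delta_3(U)=\varphi(a,b)$ for $U=\operatorname{diag}(a,b)$. The case $b=0$ is trivial, so let $b>0$.

Fix $0<r<b$, and put $\alpha=\sqrt{a^2-r^2}$, $\beta=\sqrt{b^2-r^2}$. Introduce coordinates on $\mathcal S_2$ by

$$X_{11}=\alpha(\xi_0+\xi_1),\qquad X_{22}=\beta(\xi_0-\xi_1),\qquad X_{12}=\sqrt{\alpha\beta}\,\xi_2 .$$

The semidefinite cone becomes the cone over the unit disc in the plane $\xi_0=1$. We have $A\cdot X=\sum c_j\xi_j$, where

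$$c_0=\alpha A_{11}+\beta A_{22},\qquad c_1=\alpha A_{11}-\beta A_{22},\qquad c_2=2\sqrt{\alpha\beta}A_{12}.$$

Expanding both sides shows that

$$2\alpha\beta\big((A\cdot U)^2-r^2\|A\|_F^2\big)=(ab+\alpha\beta)(c_0^2-p^2c_1^2-q^2c_2^2),$$

where $p,q>0$ are defined by

$$p^2=\frac{ab-\alpha\beta}{ab+\alpha\beta},\qquad q^2=\frac{r^2}{ab+\alpha\beta}.$$

Thus the conditions $A\cdot U\ge r\|A\|_F$ and $c_0\ge(p^2c_1^2+q^2c_2^2)^{1/2}$ each describe one half of the same double cone. Both hold for $A=U$, so they are equivalent. In other words, a halfspace $A\cdot X\ge0$ contains the closed ball $B(U,r)$ if and only if it contains the ellipse $\{1\}\times E$.

The inequality $p+q\le1$ reads $r\le\sqrt{ab+\alpha\beta}-\sqrt{ab-\alpha\beta}$. After squaring it becomes

$$F(a,b,r):=2ab-r^2-2r\sqrt{a^2+b^2-r^2}\ge0. \tag{3.1}$$

By Lemma 3.2, condition (3.1) is necessary for $B(U,r)$ to lie in a simplicial cone of semidefinite matrices with apex $0$.

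For $0<r<\min\{a,b\}$, differentiation shows that $F$ increases in $a$ and $b$ and strictly decreases in $r$. Since $F(a,b,0)>0>F(a,b,b)$, there is a unique zero $r_0\in(0,b)$. Removing the square root in (3.1), we find that $r_0^2$ is a root of

$$5y^2-4(a^2+ab+b^2)y+4a^2b^2.$$

This polynomial equals $b^4-4ab^3<0$ at $y=b^2$. Hence $r_0^2$ is the smaller root, i.e., $r_0=\varphi(a,b)$.

For $r=r_0$ we have $p+q=1$. The cone $K_0$ over the triangle of Lemma 3.2 contains $B(U,r_0)$, and its interior consists of positive definite matrices. Its facets therefore define a 3-branch cut of depth $r_0$.

Conversely, suppose that some 3-branch cut has depth greater than $r$, where $r_0<r<b$. The complement of its union is an open convex set. It contains $U$ and misses $\mathcal U_2$, which is the boundary of the semidefinite cone. So it lies in that cone and contains no line. The three normals are thus linearly independent, and the closure of the complement has the form $X_0+K$. Here $X_0\succeq0$, and $K$ is a simplicial cone of semidefinite matrices with apex $0$.

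The cone $K$ contains a ball of radius greater than $r$ around $U-X_0$. The eigenvalues $a'\ge b'$ of $U-X_0$ therefore satisfy $r<b'\le b$ and $a'\le a$. Applying (3.1) to $U-X_0$ in its eigenbasis gives

$$0\le F(a',b',r)\le F(a,b,r)<0,$$

a contradiction.

Finally, Lemma 2.2 (ii) gives $\varphi(a,b)\ge\varphi(b,b)=\sqrt{2/5}\,b$, which implies the last assertion. □

The optimal cut is easy to write down. The edges of $K_0$ are spanned by the matrices $xx^T$ with $x=(1,0)$ and $x=(1,\pm t)$ for some $t>0$. Its branches are therefore

$$X_{22}-t^2X_{11}\ge0,\qquad tX_{12}-X_{22}\ge0,\qquad -tX_{12}-X_{22}\ge0. \tag{3.2}$$

All three have distance $\varphi=\varphi(a,b)$ from $U$. The second has distance $b/\sqrt{1+t^2/2}$, so $t^2=2(b^2/\varphi^2-1)$.

For an arbitrary $U\in\mathcal S_n\setminus\mathcal U_n$ with $b>0$, read (3.2) in an ordered orthonormal eigenbasis of $U$, and write it as $A_i\cdot X\ge0$ with $\|A_i\|_F=1$. The inequalities

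$$(\varphi A_i+U_-)\cdot X\ge0,\qquad i=1,2,3, \tag{3.3}$$

form a cut, since $U_-\cdot xx^T\ge0$. Its depth is $\delta_3(U)$, because $\|\varphi A_i+U_-\|_F^2=-(\varphi A_i+U_-)\cdot U=\varphi^2+\|U_-\|_F^2$. If $b=0$, we interpret (3.3) as the single inequality $U_-\cdot X\ge0$.

## 4. Cuts with an arbitrary number of branches

Throughout this section, $U\succeq0$ is diagonal with decreasing entries, and $k\ge3$. For $2\le r\le\min\{k,n\}$ put

$$L_r:=1+\ln(k/r),\qquad\gamma_r:=\sqrt{\lambda_1\lambda_rL_r}+\lambda_rL_r.$$

The sequence $\sigma_r$ is nondecreasing, $\gamma_r$ is nonincreasing, and $\sigma_2\le\gamma_2$. We show that $\delta_k(U)$ is determined by the point where they cross.

We begin with upper bounds. The use of Lemma 2.4 to replace $\ln k$ by $\ln(k/r)$ is a device from discrepancy theory (cf. Gluskin, 1989).

LEMMA 4.1. *Let $a_i\in\mathbb R^m$ and $B_i\in\mathcal S_m$ satisfy $\|a_i\|_2\le1$, $\|B_i\|_F\le1$, $i=1,\dots,k$.*

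(i) *For each $r$ as above, there is a $w$ such that, for all $i$,*
$$|a_i^Tw|\le\sqrt{2L_r},\qquad w^TB_iw-\operatorname{tr}B_i\le11\sqrt r+7L_r.$$

(ii) *There is a $w$ such that $a_i^Tw=0$ and $w^TB_iw-\operatorname{tr}B_i\le3\sqrt k$ for all $i$.*

*Proof.* (i) Write $B_i=B_i'+B_i''$, where $B_i'\succeq0$ is the spectral part belonging to the eigenvalues greater than $r^{-1/2}$. The set

$$K=\{w:w^TB_i'w-\operatorname{tr}B_i'\le4\ln(2k),\ i=1,\dots,k\}$$

is closed, convex and symmetric. By Lemma 2.3 it has Gaussian measure at least $1/2$.

Each slab $|a_i^Tw|\le\sqrt{2L_r}$ has measure at least $1-e^{-L_r}=1-r/(ek)\ge e^{-r/k}$. By repeated use of Lemma 2.4, the intersection of $K$ with all $k$ slabs has measure at least $e^{-r}/2$.

Apply Lemma 2.3 to the $B_i''$ with $u=r+\ln(4k)$. Outside a set of measure at most $e^{-r}/4$ we have, for all $i$,

$$w^TB_i''w-\operatorname{tr}B_i''\le2\sqrt u+\frac{2u}{\sqrt r}\le\frac{4u}{\sqrt r}\le4\sqrt r+3\ln(4k).$$

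Hence some $w$ satisfies all these conditions. It remains to note that $\ln(4k)=L_r+\ln(4r/e)\le L_r+\sqrt r$.

(ii) Let $\Pi$ be the orthogonal projection onto $\{a_1,\dots,a_k\}^\perp$, and let $w=\Pi g$. Then

$$w^TB_iw-\operatorname{tr}B_i=Z_i-B_i\cdot(I-\Pi),$$

where $Z_i$ has mean $0$ and variance $2\|\Pi B_i\Pi\|_F^2\le2$. Some realization has $\sum Z_i^2\le2k$. Since $\|I-\Pi\|_F\le\sqrt k$, the assertion follows. □

LEMMA 4.2. *For $2\le r\le\min\{k,n\}$ we have $\delta_k(U)\le17\sigma_r+7\gamma_r$. Moreover, $\delta_k(U)\le6\sigma_k$.*

*Proof.* If $r=n$ or $\lambda_r=0$, then $\delta_k(U)\le\Delta(U)=\sigma_r$. Otherwise let $D=\operatorname{diag}(\lambda_{r+1},\dots,\lambda_n)$ and $V=(\lambda_1)\oplus D$. By Lemma 2.2, $\delta_k(U)\le\sigma_r+\delta_k(V)$.

For an admissible family $A_i=\begin{pmatrix}*&c_i^T\\c_i&C_i\end{pmatrix}$ and $x=(\sqrt{\lambda_1},D^{1/2}w)$ we have

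$$A_i\cdot(xx^T-V)=\sqrt{2\lambda_1\lambda_r}\;a_i^Tw+\lambda_r(w^TB_iw-\operatorname{tr}B_i).$$

Here $a_i=\sqrt{2/\lambda_r}\,D^{1/2}c_i$ and $B_i=D^{1/2}C_iD^{1/2}/\lambda_r$ have norm at most $1$. Lemma 4.1 (i) and (2.1) give $\delta_k(V)\le11\sqrt2\,\sigma_r+7\gamma_r$, which proves the first bound.

The second bound is trivial if $k\ge n$ or $\lambda_k=0$. Otherwise take $r=k$ and use Lemma 4.1 (ii), which gives $\delta_k(V)\le3\sqrt2\,\sigma_k$. □

Next we construct cuts.

LEMMA 4.3. *For $2\le r\le\min\{k,n\}$ we have $\delta_k(U)\ge\frac1{76}\min\{\sigma_r,\gamma_r\}$.*

*Proof.* We may assume $\lambda_r>0$. Put $L=L_r$, $b=\lceil L/2\rceil$ and $p=\lfloor\log_3k\rfloor\ge1$. Since $L<1+(p+1)\ln3\le4p$, we have $b\le2p$.

Apply Proposition 3.1 to the blocks $\operatorname{diag}(\lambda_{2j-1},\lambda_{2j})$, $j=1,\dots,p$. By Lemma 2.2 (ii) and (iii),

$$\delta_k(U)^2\ge\tfrac25(\lambda_2^2+\lambda_4^2+\dots+\lambda_{2p}^2)\ge\tfrac15\sigma_{2p+1}^2\ge\tfrac15\sigma_{b+1}^2.$$

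This proves the lemma if $\sigma_{b+1}^2\ge\sigma_r^2/10$, so assume the contrary. Put

$$m=\lfloor r/(5b)\rfloor,\qquad\mu_j=\lambda_{jb+1},\qquad\tau=\Big(b\sum_{j=1}^m\mu_j^2\Big)^{1/2}.$$

Since $(m+1)b>r/5$, inequality (2.1) and the monotonicity of $\sigma_j$ yield

$$\sigma_r^2/5\le\sigma^2_{(m+1)b+1}\le\sigma_{b+1}^2+\tau^2.$$

Thus $\tau^2>\sigma_r^2/10$ and $m\ge1$. Also $mb+1\le r$, so $\mu_j\ge\lambda_r$ for $j\le m$. By Lemma 2.2 (ii), it suffices to prove the bound for $\delta_k(V)$, where

$$V=(\lambda_1)\oplus\mu_1I_b\oplus\dots\oplus\mu_mI_b.$$

Write $x=x_1e_1+x^1+\dots+x^m$ according to these blocks. In the unit sphere of the block of $\mu_j$, choose a maximal set $N_j$ with mutual distances greater than $1$. Comparing volumes gives $|N_j|\le3^b$. By maximality, $\max_{v\in N_j}v^Ty\ge\|y\|_2/2$ for every $y$ in that block.

We shall use at most $2+m3^b\le r(3^b+2)/(5b)$ matrices. This number does not exceed $k$: for $b=1$ the bound equals $r$, and for $b\ge2$ it is at most

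$$r3^b/8\le re^{2b-3}\le re^{L-1}=k.$$

The first matrix is $A_0=-\tau^{-1}\big((0)\oplus\mu_1I_b\oplus\dots\oplus\mu_mI_b\big)$. If $\|x^j\|_2^2\le b\mu_j/2$ for all $j$, then

$$A_0\cdot(xx^T-V)\ge\tau/2\ge\sigma_r/7.$$

For every other $x$ there is an index $j$ such that, for either sign, some $v\in N_j$ satisfies

$$\pm v^Tx\ge\sqrt{b\mu_j/8}. \tag{4.1}$$

The remaining matrices take care of these $x$.

CASE 1: $\lambda_rL>32\lambda_1$. Then $b>16$ and $\gamma_r\le2\lambda_rL$. Use the matrices $vv^T$, $v\in\bigcup N_j$. For $v$ as in (4.1),

$$vv^T\cdot(xx^T-V)\ge\mu_j(b/8-1)\ge\lambda_rL/32\ge\gamma_r/64.$$

CASE 2: $\lambda_rL\le32\lambda_1$. Then $\gamma_r\le38\lambda_1$ and $\gamma_r\le7\sqrt{\lambda_1\lambda_rL}$. Use $-e_1e_1^T$ and the matrices $A_v=(e_1v^T+ve_1^T)/\sqrt2$, $v\in\bigcup N_j$. If $x_1^2\le\lambda_1/2$, then

$$-e_1e_1^T\cdot(xx^T-V)\ge\lambda_1/2\ge\gamma_r/76.$$

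Otherwise choose the sign in (4.1) to be that of $x_1$. Then

$$A_v\cdot(xx^T-V)=\sqrt2\,x_1v^Tx\ge\tfrac14\sqrt{\lambda_1\lambda_rL}\ge\gamma_r/28.$$

All matrices used have norm $1$, so Lemma 2.1 completes the proof. □

PROPOSITION 4.1. *Let $U\succeq0$ and $k\ge3$, and let $r$ be the largest index in $\{2,\dots,\min\{k,n\}\}$ with $\sigma_r\le\gamma_r$. Then*

$$\frac{\sigma_r}{76}\le\delta_k(U)\le34\,\sigma_r.$$

*Proof.* The lower bound is Lemma 4.3. If $r=\min\{k,n\}$, then $\delta_k(U)\le6\sigma_k=6\sigma_r$. Otherwise $\gamma_{r+1}<\sigma_{r+1}$, and Lemma 4.2 gives $\delta_k(U)\le24\sigma_{r+1}\le24\sqrt2\,\sigma_r$. □

The benefit of additional branches thus depends strongly on the spectrum. We write $\asymp$ for equality up to absolute constant factors.

COROLLARY 4.1. *Let $k\ge3$.*

(i) *$\delta_k(I_n)\asymp\min\{\sqrt n,\ln k\}$.*

(ii) *If $U\succeq0$ and $\lambda_1\ge k\lambda_2$, then $\delta_k(U)\asymp\sigma_k$.*

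*Proof.* Let $r$ be as in Proposition 4.1.

(i) We have $\sigma_r=\sqrt{r-1}\le\min\{\sqrt n,2L_r\}$. Either $r=\min\{k,n\}$, or $\sqrt r>L_{r+1}\ge\ln k-\sqrt r$. In both cases $\sqrt r\ge\frac12\min\{\sqrt n,\ln k\}$.

(ii) Either $r=\min\{k,n\}$ and $\sigma_r=\sigma_k$, or

$$2\sigma_r^2\ge\sigma_{r+1}^2>\lambda_1\lambda_{r+1}\ge k\lambda_{r+1}^2\ge\sigma_k^2-\sigma_r^2.\qquad\square$$

## 5. The worst case in high dimension

The fraction of the distance $\Delta(U)$ that $k$ branches can guarantee is

$$\rho(n,k):=\inf\{\delta_k(U)/\Delta(U):U\in\mathcal S_n\setminus\mathcal U_n\}.$$

By Lemma 2.2 (i) and (iv), the infimum may be restricted to $U\succeq0$ with $\Delta(U)=1$. Proposition 3.1 gives $\rho(n,2)=0$ and $\rho(n,3)=\sqrt{2/(5(n-1))}$. Keeping only the $m$ largest eigenvalues and using (2.1), we also obtain

$$\rho(n,k)\ge\sqrt{\frac{m-1}{n-1}}\;\rho(m,k),\qquad2\le m\le n. \tag{5.1}$$

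The upper bound for large $k$ comes from the identity matrix.

LEMMA 5.1. *With $u=\ln(2k)$,*

$$\delta_k(I_n)\le(1+u^{-1/2})\frac{2u\sqrt n}{\sqrt{n+4u^2}}.$$

*Proof.* Let $(A_i)$ be admissible. By Lemma 2.3 there is a $w$ with $w^TA_iw-\operatorname{tr}A_i\le2\sqrt u+2u\lambda^+(A_i)$ for all $i$. Write $\lambda^+(A_i)=v_i^TA_iv_i$, where $v_i$ is a unit vector or zero. For $0\le s\le1$ and $x=\sqrt s\,w$,

$$\begin{aligned}A_i\cdot(xx^T-I)&\le2s\sqrt u+A_i\cdot\big(2su\,v_iv_i^T-(1-s)I\big)\\&\le2s\sqrt u+\big(4s^2u^2+n(1-s)^2\big)^{1/2}.\end{aligned}$$

Choose $s=n/(n+4u^2)$. Then the second term equals $2u\sqrt s$, and the first is at most $u^{-1/2}\cdot2u\sqrt s$. □

Put $f(t):=2t/\sqrt{1+4t^2}$. We first construct matching cuts for matrices without dominant eigenvalues.

LEMMA 5.2. *Fix $0<t_1<t_2$, and let $k=\lfloor e^{t_2\sqrt n}\rfloor$. For a sequence of values $n\to\infty$, let $D=D_n\succeq0$ have order $m\le n$, with $\|D\|_F=1$ and $\lambda_1(D)\to0$. Then $\liminf\delta_k(D)\ge f(t_1)$.*

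*Proof.* Let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\mathbb R^m$, and let $u=\ln(4k)=O(\sqrt n)$. Note that $\operatorname{tr}D\le\sqrt n$. By Lemma 2.3, for large $n$ the inequalities

$$\|g_i\|_2^2\le4n,\qquad g_i^TDg_i\le\sqrt n+2\sqrt u+2\lambda_1(D)u=:\omega\sqrt n \tag{5.2}$$

hold for all $i$ with probability at least $1/2$. Here $\omega\to1$.

Let $N$ be a $(1/n)$-net of the unit sphere of $\mathbb R^m$ with $|N|\le(3n)^n$. For a fixed unit vector $y$, the event

$$g_i^Ty\ge1+(2t_1\sqrt n)^{1/2}$$

has probability $\exp(-(t_1+o(1))\sqrt n)$. The probability that, for some $y\in N$, it fails for every $i$ is therefore at most

$$(3n)^n\exp\big(-e^{(t_2-t_1-o(1))\sqrt n}\big)\to0.$$

So for large $n$ we can fix vectors $g_i$ satisfying (5.2) such that, for each $y\in N$, the event occurs for some $i$. Since $\|g_i\|_2/n\le1$, it follows that

$$\max_i(g_i^Ty)^2\ge2t_1\sqrt n\,\|y\|_2^2\qquad\forall y\in\mathbb R^m. \tag{5.3}$$

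Set

$$W_i=\frac{D^{1/2}g_ig_i^TD^{1/2}}{\omega\sqrt n},\qquad\kappa=\frac{2t_1}{\omega},\qquad A_i=\frac{W_i-\kappa D}{\sqrt{1+\kappa^2}}.$$

By (5.2), $\|W_i\|_F=\operatorname{tr}W_i\le1$, and hence $0\le W_i\cdot D\le\lambda_1(D)$. In particular, the family $(A_i)$ is admissible. Inequality (5.3) with $y=D^{1/2}x$ shows that $\max_iA_i\cdot xx^T\ge0$ for every $x$. The value at $D$ is therefore at least

$$\min_i(-A_i\cdot D)\ge\frac{\kappa-\lambda_1(D)}{\sqrt{1+\kappa^2}}\to f(t_1).\qquad\square$$

LEMMA 5.3. *For fixed $t>0$, $\ \liminf_{n\to\infty}\rho(n,\lfloor e^{t\sqrt n}\rfloor)\ge f(t)$.*

*Proof.* Fix $0<t_1<t_2<t$, and consider any sequence of matrices $U\succeq0$ of orders $n\to\infty$ with $\Delta(U)=1$. In an eigenbasis write $U=H\oplus D$, where $H$ contains the $\ell=\lceil n^{1/8}\rceil$ largest eigenvalues. Then

$$\Delta(H)^2+\|D\|_F^2=1,\qquad\lambda_1(D)\le\ell^{-1/2}.$$

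It suffices to treat subsequences along which $\|D\|_F$ has a limit $\tau$.

The unit sphere of $\mathcal S_\ell$ has a $(1/\ell)$-net with $k'\le(3\ell)^{\ell^2}=e^{o(\sqrt n)}$ elements. For every $Y\in\mathcal S_\ell$, one of its elements $A$ satisfies $A\cdot Y\ge(1-1/\ell)\|Y\|_F$. Hence $\delta_{k'}(H)\ge(1-1/\ell)\Delta(H)$.

For $k''=\lfloor e^{t_2\sqrt n}\rfloor$ we have $\liminf\delta_{k''}(D)\ge\tau f(t_1)$. This is trivial if $\tau=0$, and otherwise it is Lemma 5.2 applied to $D/\|D\|_F$. Lemma 2.2 (iii) now gives

$$\liminf\delta_{k'k''}(U)^2\ge1-\tau^2+\tau^2f(t_1)^2\ge f(t_1)^2.$$

Since $k'k''\le e^{t\sqrt n}$ for large $n$, the assertion follows on letting $t_1\to t$. □

PROPOSITION 5.1. *As $\min\{n,k\}\to\infty$,*

$$\rho(n,k)=(1+o(1))\frac{2\ln k}{\sqrt{n+4\ln^2k}},$$

*and the same formula holds for $\delta_k(I_n)/\Delta(I_n)$.*

*Proof.* Since $\Delta(I_n)=\sqrt{n-1}$, Lemma 5.1 gives both upper bounds. It remains to prove the lower bound for $\rho$.

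Take any sequence of pairs with $\min\{n,k\}\to\infty$, and put $s=\ln k/\sqrt n$. We must show that $\liminf\rho(n,k)/f(s)\ge1$, and we may assume that $s\to s^*\in[0,\infty]$.

If $s^*>0$, Lemma 5.3 gives $\liminf\rho(n,k)\ge f(t)$ for every $0<t<s^*$. Let $t\to s^*$.

If $s^*=0$, fix $t>0$ and put $m=\lfloor(\ln k/t)^2\rfloor$. Then $m\to\infty$, $k\ge e^{t\sqrt m}$, and eventually $m\le n$. By (5.1) and Lemma 5.3,

$$\rho(n,k)\ge(1-o(1))\frac stf(t)\ge(1-o(1))\frac{f(t)}{2t}f(s).$$

Since $f(t)/(2t)\to1$ as $t\to0$, the proof is complete. □

Solving $f(t)=\theta$ and using the monotonicity of $\rho$ in $k$, we obtain the number of branches needed for a prescribed relative depth.

COROLLARY 5.1. *Fix $0<\theta<1$. As $n\to\infty$, the least $k$ with $\rho(n,k)\ge\theta$ satisfies*

$$\ln k=\Big(\frac{\theta}{2\sqrt{1-\theta^2}}+o(1)\Big)\sqrt n.$$

REMARK 5.1. Polytopes inscribed in a ball need far more branches. Suppose that a cut of depth at least $\theta\Delta(U)>0$ removes only points of the ball $B(U,\Delta(U))\subset\mathcal S_n$. Then its halfspaces cover the boundary sphere. Each covers a fraction at most $\exp(-\theta^2n(n+1)/4)$ of this sphere (Ball, 1997: Lemma 2.2). Hence $\ln k\ge\theta^2n(n+1)/4$.

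## 6. A convergent algorithm with three branches

We now use the cut (3.3) in the best-first scheme of Horst and Raber (1998). In addition, we store the cuts and reuse them. This keeps iterates apart even when they belong to different parts of the search tree.

ALGORITHM 1

**Initialization:** Set $\mathcal P\leftarrow\{P\}$, $\mathcal C\leftarrow\emptyset$, $j\leftarrow0$.

**While** $\mathcal P\ne\emptyset$ **do**

1. Choose $Q\in\mathcal P$ and $z\in Q$ minimizing $h^Tz$ over the union of the polytopes in $\mathcal P$.
2. **If** $U(z)\in\mathcal U_n$, **then** stop and return $z$.
3. **If** there is a cut in $\mathcal C$ none of whose halfspaces contains $U(z)$, **then** let $C$ be such a cut. **Else** set $j\leftarrow j+1$ and $z^j\leftarrow z$, let $C$ be the cut (3.3) for $U(z)$, and add $C$ to $\mathcal C$.
4. Replace $Q$ in $\mathcal P$ by those of the polytopes $\{y\in Q:U(y)\in H\}$, $H\in C$, which are nonempty.

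**end while**

Report that (1.1) is infeasible.

After the initial linear program, each iteration needs one eigendecomposition and at most three new linear programs.

PROPOSITION 6.1.

(i) *If Algorithm 1 terminates, it returns an optimal solution of (1.1) or correctly reports infeasibility.*

(ii) *Otherwise the sequence $\{z^j\}$ is infinite, and each of its accumulation points is an optimal solution.*

*Proof.* All cuts are valid for $\mathcal U_n$, so the polytopes in $\mathcal P$ always cover the feasible set. Every point $z$ chosen in Step 1 therefore satisfies $h^Tz\le h^Ty$ for all feasible $y$. This proves (i).

A cut used to split $Q$ is never selected for a descendant of $Q$. If $\mathcal C$ stayed finite, the search tree would have bounded depth and at most three children per node, and the algorithm would terminate. Hence $\{z^j\}$ is infinite in case (ii).

For $i<j$, the matrix $U(z^j)$ lies in a halfspace of the cut generated at $z^i$. By Proposition 3.1,

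$$\|z^j-z^i\|_2=\|U(z^j)-U(z^i)\|_F\ge\sqrt{2/5}\;\varepsilon(U(z^i)).$$

Apply this to consecutive members of a subsequence converging to $z^*\in P$. By continuity, $\varepsilon(U(z^*))=0$, i.e., $U(z^*)\in\mathcal U_n$. Since also $h^Tz^*\le h^Ty$ for every feasible $y$, the point $z^*$ is optimal. □

## 7. Conclusion

Three branches are necessary to cut off a semidefinite matrix of rank at least two, and they suffice for a depth of $\sqrt{2/5}\,\varepsilon(U)$ in every dimension. At the identity, further branches increase the depth only logarithmically. When the first eigenvalue is dominant, $k$ branches capture the first $k$ eigenvalues up to a constant factor. Guaranteeing a fixed fraction of the full distance at every matrix costs $\exp(\Theta(\sqrt n))$ branches.

The upper bounds concern cuts that are valid for all of $\mathcal U_n$. Cuts that exploit the polytope $P$ or a special mapping $U(z)$ may be deeper. Depth also measures only a single step: we have not bounded the total work of Algorithm 1 or tested it numerically. An exact formula for $\delta_k(U)$ with $k\ge4$ remains open.
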